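\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\X}{\bs{X}}
\newcommand{\Z}{\bs{Z}}
\newcommand{\bd}{\bs{d}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Neutral Step-size Adaptation on Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A step-size rule of an Evolution Strategy (ES) is neutral if, on linear
functions, the logarithm of the step-size is a centered random walk. The
self-adaptive $(1,2)$-ES is the classical example. Existing proofs of linear
convergence exclude neutral rules. This article determines their behavior on
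smooth strongly convex functions. They never converge linearly. For a symmetric
class of them and small learning rates, the logarithm of the distance to the
optimum nevertheless tends to $-\infty$, at the order $\sqrt t$. On convex
quadratic functions this logarithm, divided by the running maximum of the random
walk, converges almost surely to a constant. We compute the constant on the
sphere in large dimension, which proves convergence with the usual learning
rates. The same estimates prove linear convergence of the self-adaptive
$(1,\lambda)$-ES on the sphere in large dimension for every $\lambda\ge3$.
\end{abstract}

\section{Introduction}

An evolution strategy (ES) minimizes $f:\R^n\to\R$ by sampling $\lambda$
children around a parent $\X_t$, at a scale given by a step-size $\sigma_t$, and
moving towards the best of them. Its step-size rule should produce linear
convergence, meaning that the logarithm of the distance to the optimum decreases
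proportionally to $t$.

A standard test for such a rule is to run it on a linear function. Chotard, Auger
and Hansen \cite{cah} use the fact that the selected steps are then i.i.d.\ to
compute the mean and variance of the change of $\ln\sigma_t$ under Cumulative
Step-size Adaptation (CSA). With two children and no cumulation the mean
vanishes, and $\ln\sigma_t$ is a centered random walk. We call such a rule
\emph{neutral}. The self-adaptive $(1,2)$-$\sigma$SA-ES is neutral too
\cite{hansen}. Neutrality is not limited to small populations: it also arises
when the better half of the children is selected with equal weights
\cite{hansen,igo}.

Known proofs of linear convergence concern rules that increase the step-size on
linear functions. For the elitist $(1+1)$-ES see \cite{morinaga}. For
non-elitist strategies, Auger \cite{auger} treats the $(1,\lambda)$-$\sigma$SA-ES
on the sphere. Tour\'e, Auger and Hansen \cite{tah}, following \cite{ah}, treat
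recombination on scaling-invariant functions. Both works prove that a linear
rate exists and find its sign by simulation. The sign is known for sufficiently
small learning rates, on the sphere \cite{ode} and, by recent work of Gissler
\cite{gissler}, on quadratic functions. To our knowledge it has remained open,
even on the sphere, whether a neutral ES converges, and how fast.

We answer this question by placing the random walk of \cite{cah} inside a run on
a nonlinear function. In each iteration we rank the children a second time, by
the linearization of $f$ at the parent. The resulting step-size changes are
i.i.d., and the running maximum $M_t$ of their sum is the natural clock of the
algorithm. Measured by $M_t$, which is of order $\sqrt t$, the convergence is
linear.

Section~\ref{sec:es} defines the algorithms and the random walk.
Section~\ref{sec:convex} treats strongly convex functions, and shows in
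particular that the condition of \cite{tah} is necessary there for linear
convergence. Section~\ref{sec:quad} gives the exact asymptotics on quadratic
functions. Section~\ref{sec:sphere} evaluates the rate on the sphere, and
Section~\ref{sec:summary} collects the results.

\paragraph*{Notations}
We write $\E_t$ and $\Pr_t$ for expectation and probability given the past at
iteration $t$, and $\Delta U_t=U_{t+1}-U_t$. The \emph{drift} of $U$ is
$\E_t\Delta U_t$. A standard normal variable is denoted $\NN$, its distribution
function $\Phi$, and the $i$-th smallest of $\lambda$ independent copies
$\NN_{i:\lambda}$. The letters $c$ and $C$ denote positive deterministic constants
that may change from line to line.

\section{The Algorithms}\label{sec:es}

Fix $\lambda\ge2$ and weights $w_1\ge\dots\ge w_\lambda\ge0$, not all equal, with
sum one. Each iteration draws a new standard normal vector
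$\omega=(\nu_j,\bxi_j)_{j\le\lambda}$, with $\nu_j\in\R$ and $\bxi_j\in\R^n$, and
sets
\[
 \bd_j=e^{\tau\nu_j}\bxi_j,\qquad
 \ell_j=\tau\nu_j+\eta(\norm{\bxi_j}^2-n)\enspace.
\]
The $j$-th child is $\X_t+\sigma_t\bd_j$. It receives the weight $W_j=w_i$ if its
$f$-value is the $i$-th smallest. The update is
\begin{equation}\label{eq:update}
 \X_{t+1}=\X_t+\sigma_t\sum_jW_j\bd_j,\qquad
 \ln\sigma_{t+1}=\ln\sigma_t+\sum_jW_j\ell_j\enspace.
\end{equation}
We consider two rules.
\begin{itemize}
\item \emph{Self-adaptation}: $\tau>0$ and $\eta=0$. Step-sizes are recombined
geometrically. For $w_1=1$ this is the $(1,\lambda)$-$\sigma$SA-ES.
\item \emph{The length rule}: $\tau=0$ and $0<\eta<1/2$. This is the step-size
update of xNES \cite{xnes}. For $w_1=1$ and $\eta=1/(2d_\sigma n)$ it is the
$(1,\lambda)$-CSA-ES without cumulation of \cite{cah}, with damping $d_\sigma$.
\end{itemize}
The \emph{learning rate} is $\rho=\tau^2+\eta$. A usual value for both rules is
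$1/(2n)$. We set
\[
 \mu_w=1\Big/\sum_iw_i^2,\qquad c_w=-\sum_iw_i\E\,\NN_{i:\lambda}>0,\qquad
 e_w=\sum_iw_i\E\,\NN_{i:\lambda}^2-1\enspace.
\]
The weights are \emph{balanced} if $w_i+w_{\lambda+1-i}=2/\lambda$ for all $i$.
Examples are weights affine in the rank, and $(\mu/\mu,2\mu)$ selection, where
$\lambda=2\mu$ and $w_1=\dots=w_\mu=1/\mu$. The case $\mu=1$ is $(1,2)$
selection.

Throughout, $f$ is $m$-strongly convex with an $L$-Lipschitz gradient. We place
its minimum at $f(\bs0)=0$ and start from a fixed $\X_0\ne\bs0$ and $\sigma_0>0$.
Almost surely no ties occur and $\X_t\ne\bs0$. Since only ranks are used, all
results also hold for strictly increasing transformations of $f$. Define
\[
 \Z_t=\X_t/\sigma_t,\quad R_t=\norm{\X_t}+\sigma_t,\quad
 Y_t=\ln(1+\norm{\Z_t}),\quad \psi_t=e^{-Y_t}=\sigma_t/R_t\enspace.
\]

\paragraph{Preliminary results on the linearization.}
Let $\bg_t=\nabla f(\X_t)/\norm{\nabla f(\X_t)}$, and let $W_j^{\rm lin}$ be the
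weights obtained by ranking the numbers $\bg_t\cdot\bd_j$. Define
\[
 \zeta_{t+1}=\sum_jW_j^{\rm lin}\ell_j,\qquad S_t=\sum_{k=1}^t\zeta_k,\qquad
 M_t=\max_{0\le k\le t}S_k\enspace.
\]
Part (i) of the next lemma is the argument of \cite{cah,hansen}, applied to a
moving direction.

\begin{lemma}\label{lem:walk}
(i) The variable $\zeta_{t+1}$ is independent of the past and has the law of
$\Delta\ln\sigma$ on a linear function. Its mean $\bar\zeta$ is zero if the
weights are balanced.

(ii) Let $\mathcal E$ be the event that the two rankings differ. For every
$p\ge0$ we have $\E_t(e^{p\norm\omega}1_{\mathcal E})\le C\psi_t$, where $C$ can
be chosen uniformly for bounded $\tau$.
\end{lemma}
\begin{proof}
(i) Applying one orthogonal map to all $\bxi_j$ preserves the law of $\omega$ and
the $\ell_j$. So the conditional law of $\zeta_{t+1}$ does not depend on $\bg_t$.
Changing the sign of all $\bxi_j$ reverses the linear ranking. For balanced
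weights this gives $2\bar\zeta=(2/\lambda)\sum_j\E\ell_j=0$.

(ii) Since $\norm{\nabla f(\bx)}\ge m\norm\bx$,
\[
 0\le\frac{f(\X_t+\sigma_t\bd)-f(\X_t)}{\sigma_t\norm{\nabla f(\X_t)}}
 -\bg_t\cdot\bd\le\frac{L\norm\bd^2}{2m\norm{\Z_t}}\enspace.
\]
On $\mathcal E$, some $i\ne j$ therefore satisfy
$|\bg_t\cdot(\bd_i-\bd_j)|\le C\max_l\norm{\bd_l}^2/\norm{\Z_t}$. Consider the
shell $k-1\le\norm\omega<k$. Given the other coordinates of $\omega$, the
inequality confines $\bg_t\cdot\bxi_i$ to an interval of length
$Ck^2e^{3\tau k}/\norm{\Z_t}$. The shell thus contributes at most
$Ck^Ce^{(p+3\tau)k-(k-1)^2/2}/\norm{\Z_t}$, which is summable in $k$. The
expectation is also at most $\E e^{p\norm\omega}$, and the two bounds give (ii).
\qed\end{proof}

The variable $\zeta_1$ is not constant and has all moments. We denote its
variance by $\varsigma^2$. The rule is neutral when $\bar\zeta=0$. The departure
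from the linear model is recorded by
\begin{equation}\label{eq:D}
 D_t=Y_t+S_t=\ln R_t-(\ln\sigma_t-S_t)\enspace.
\end{equation}

\begin{lemma}\label{lem:moments}
(i) For every $k\ge1$, the conditional $k$-th absolute moments of
\[
 \Delta(\ln\sigma-S)_t,\qquad \Delta\ln R_t,\qquad \Delta D_t,\qquad
 \ln^+(1/\norm{\Z_{t+1}})
\]
are at most $C\psi_t$. The same holds for $\Delta\ln\tilde R_t$ if $\tilde R_t$
is a Lipschitz function of $(\X_t,\sigma_t)$ with $cR_t\le\tilde R_t\le CR_t$. In
particular, each conditional moment of $\Delta Y_t$ is bounded.

(ii) There is $\delta\in(0,1)$ such that $\Pr_t(\Delta Y_t\ge\delta)\ge\delta$.
\end{lemma}
\begin{proof}
(i) The first variable vanishes outside $\mathcal E$, so
Lemma~\ref{lem:walk}(ii) applies. Let
\[
 H=1+\max_j\norm{\bd_j}+\max_je^{\ell_j},\qquad
 Q=1+\ln(1+\max_j\norm{\bd_j})+\max_j|\ell_j|\enspace.
\]
Then $Q$ has all moments, and $H$ has a moment of some order larger than one
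because $\eta<1/2$. Eq.~\eqref{eq:update} gives $|\Delta\ln R_t|\le Q$ and
$|\Delta R_t|/R_t\le\psi_tH$. Distinguishing whether $\psi_tH\le1/2$ or not, we
get $|\Delta\ln R_t|^k\le2\psi_tHQ^k$. The same argument works for $\tilde R$, up
to constants. Eq.~\eqref{eq:D} then gives the bound for $D$.

If $\norm{\Z_{t+1}}<1$ then $\norm{\Z_t}\le H$, hence $1\le2\psi_tH$. Moreover,
\[
 \ln^+(1/\norm{\Z_{t+1}})\le
 Q+\max_\pi\ln^+\Big(1\Big/\Big\|\Z_t+\sum_iw_i\bd_{\pi(i)}\Big\|\Big)\enspace,
\]
where $\pi$ ranges over the permutations. For fixed $\pi$ the sum has a bounded
density, so each moment of the right-hand side is bounded uniformly in $\Z_t$.
H\"older's inequality gives the last bound.

(ii) With a fixed positive probability, all $\nu_j$ lie in $[-2,-1]$ and all
$\bxi_j$ lie within distance $1/4$ of $\Z_t/(2\norm{\Z_t})$. Whatever the
ranking, we then have
$\norm{\Z_{t+1}}\ge e^{\tau+7\eta/16}(\norm{\Z_t}+e^{-2\tau}/4)$.
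\qed\end{proof}

We repeatedly use the strong law for martingales
\cite[Sects.~12.13--12.14]{williams} in the following form.

\smallskip\noindent\textbf{(M)}\enspace
Let $U$ and $a\ge0$ be adapted, with $a$ bounded and
$\E_t(\Delta U_t)^2\le Ca_t$. Almost surely, $U_t-\sum_{k<t}\E_k\Delta U_k$
converges if $\sum a_k<\infty$, and is $o(\sum_{k<t}a_k)$ otherwise.

\section{Order of Convergence on Strongly Convex Functions}\label{sec:convex}

For large $Y_t$, the process $Y$ moves like $-S$. We first show that it is pushed
upwards near zero, using a test function in the manner of Lamperti
\cite{lamperti}.

\begin{lemma}\label{lem:test}
Suppose $\bar\zeta\le0$. There is a function $\varphi$ on $[0,\infty)$ such that
$|\varphi'(y)-2|\le C(1+y)^{-2}$ and
$\E_t\Delta\varphi(Y_t)\ge c\,((1+Y_t)^{-3}+|\bar\zeta|)$.
\end{lemma}
\begin{proof}
Take $\delta$ from Lemma~\ref{lem:moments}, $l$ with $\delta e^{l\delta}\ge2$, and
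$K\ge1$. Let $\varphi(y)=e^{l(y-K)}/l$ for $y\le K$, and
$\varphi'(y)=2-(1+y-K)^{-2}$ for $y\ge K$. This function is positive, increasing
and convex.

If $Y_t\le K-\delta$, then
$\E_t\varphi(Y_{t+1})\ge\delta\varphi(Y_t+\delta)\ge2\varphi(Y_t)$, so the drift
is at least $\varphi(0)$.

If $Y_t>K-\delta$, then $e^{-l\delta}\le\varphi'(Y_t)\le2$, and
$\varphi''\ge c(1+Y_t)^{-3}$ on $[Y_t,Y_t+\delta]$. The quantity
$\Delta\varphi(Y_t)-\varphi'(Y_t)\Delta Y_t$ is nonnegative, and it is at least
$c(1+Y_t)^{-3}$ when $\Delta Y_t\ge\delta$. Since
$\E_t\Delta Y_t\ge|\bar\zeta|-Ce^{-Y_t}$, the drift is at least
$c(1+Y_t)^{-3}+c|\bar\zeta|-2Ce^{-Y_t}$. These constants do not depend on $K$, so
it suffices to take $K$ large.
\qed\end{proof}

Let $\Lambda_t=\sum_{k<t}\psi_k$ and $\Lambda_t'=\sum_{k<t}(1+Y_k)^{-3}$. Both
sums measure the time spent with a step-size that is not negligible. The next
result is an asymptotic form of Skorokhod's reflection formula.

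\begin{proposition}\label{pr:clock}
Suppose $\bar\zeta=0$. Almost surely $\Lambda_t\to\infty$, $D_t/M_t\to1$ and
$\ln\norm{\X_t}=\ln R_t+o(\Lambda_t)$. The ratio of any two of $M_t$, $\Lambda_t$
and $\Lambda_t'$ is eventually at most $C$.
\end{proposition}
\begin{proof}
If $\Lambda_t$ is bounded, then $D_t$ converges by Lemma~\ref{lem:moments} and
(M). Then $S_t\le D_t$ is bounded above, which has probability zero for a
centered nondegenerate random walk. So $\Lambda_t\to\infty$, and (M) gives,
uniformly in $k\le t$,
\begin{equation}\label{eq:up}
 |D_t-D_k|\le C(\Lambda_t-\Lambda_k)+o(\Lambda_t)\enspace.
\end{equation}
The function $\varphi(y)-2y$ is bounded. Its increments along $Y$ are at most
$C(1+|\Delta Y_t|)^3(1+Y_t)^{-2}$ in absolute value. Hence $\varphi(Y_t)+2S_t$
equals $2D_t+O(1)$ and satisfies (M) with $a_t=(1+Y_t)^{-3}$. Note that
$\Lambda_t\le C\Lambda_t'$. Lemma~\ref{lem:test} gives, uniformly in $k\le t$,
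\begin{equation}\label{eq:low}
 D_t-D_k\ge c(\Lambda_t'-\Lambda_k')-o(\Lambda_t')\enspace.
\end{equation}
With $k=0$, the two inequalities show that $D_t$, $\Lambda_t$ and $\Lambda_t'$
are eventually within constant factors of each other.

By \eqref{eq:low}, $M_t\le\max_{k\le t}D_k\le D_t+o(\Lambda_t)$. For the
converse, let $\varepsilon\in(0,1)$. Since $\Lambda_t'\le C\Lambda_t$ eventually,
there is a constant $K_\varepsilon$ such that eventually
\begin{equation}\label{eq:tail}
 \sum_{k<t}\psi_k1_{\{Y_k>K_\varepsilon\}}\le\varepsilon\Lambda_t\enspace.
\end{equation}
Let $k$ be the last time before $t$ with $Y_k\le K_\varepsilon$. Then
$\Lambda_t-\Lambda_k\le\varepsilon\Lambda_t+1$, and by \eqref{eq:up},
\[
 M_t\ge S_k\ge D_k-K_\varepsilon\ge D_t-C\varepsilon\Lambda_t-o(\Lambda_t)\enspace.
\]
As $\varepsilon$ is arbitrary, $D_t/M_t\to1$.

Finally, $0\le\ln R_t-\ln\norm{\X_t}\le\ln2+\ln^+(1/\norm{\Z_t})$. By
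Lemma~\ref{lem:moments},
\[
 {\Pr}_t\big(\ln^+(1/\norm{\Z_{t+1}})>\varepsilon\Lambda_{t+1}\big)
 \le C\psi_t/(\varepsilon\Lambda_{t+1})^2\enspace.
\]
This is summable, and the conditional Borel--Cantelli lemma ends the proof.
\qed\end{proof}

We can now show that linear convergence requires $\bar\zeta>0$.

\begin{theorem}\label{th:necessary}
If $\bar\zeta<0$, then $\norm{\X_t}$ converges almost surely to a positive limit.
If $\bar\zeta=0$, then almost surely $\limsup|\ln\norm{\X_t}|/M_t\le C$, and in
particular $\frac1t\ln\norm{\X_t}\to0$.
\end{theorem}
\begin{proof}
If $\bar\zeta<0$, Lemma~\ref{lem:test} and (M) give $\liminf Y_t/t>0$. Hence
$\sum\psi_t<\infty$, so $\ln R_t$ converges by Lemma~\ref{lem:moments} and (M).
It remains to note that $\norm{\X_t}=(1-\psi_t)R_t$. If $\bar\zeta=0$, the same
two facts give $|\ln R_t|\le C\Lambda_t$ eventually, and
Proposition~\ref{pr:clock} applies.
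\qed\end{proof}

To prove convergence we need the sign of the step-size drift. For both rules,
\begin{equation}\label{eq:response}
 \E_t\Delta\ln\sigma_t=\rho\beta_t,\qquad
 \beta_t=\E_t\sum_jW_j(\norm{\bxi_j}^2-n)\enspace.
\end{equation}
This is immediate for the length rule. For self-adaptation, replace $\bd_j$ by
$e^x\bd_j$ and differentiate $\E_tW_j$ at $x=0$. Viewing the change as a shift of
$\nu_j$ gives $\E_t(\nu_jW_j)/\tau$. Viewing it as a dilation of $\bxi_j$ gives
$\E_t(W_j(\norm{\bxi_j}^2-n))$. Equating the two proves \eqref{eq:response}.

Let $\beta_t^0$ be the value of $\beta_t$ computed with $\tau=0$ at the same
state. We bound it with Borell's form of the Ehrhard inequality \cite{borell}.
For the standard Gaussian measure $\mathbb G$, a convex body $A$ and $r\ge1$, it
gives
\begin{equation}\label{eq:borell}
 \Phi^{-1}(\mathbb G(rA))\ge r\,\Phi^{-1}(\mathbb G(A))\enspace.
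\end{equation}
This special case goes back to Sudakov and Tsirelson.

\begin{lemma}\label{lem:sign}
For balanced weights, $\beta_t^0\le0$. For every $z_0$ there is $\beta_*>0$,
depending only on $z_0$, $n$, $L/m$ and the weights, such that
$\beta_t^0\le-\beta_*$ when $\norm{\Z_t}\le z_0$.
\end{lemma}
\begin{proof}
For $u\in(0,1)$, let $A_u$ be the sublevel set of
$\bxi\mapsto f(\X_t+\sigma_t\bxi)$ with $\mathbb G(A_u)=u$. It is a convex body. A
child on its boundary has expected weight
\[
 P(u)=\sum_iw_i\binom{\lambda-1}{i-1}u^{i-1}(1-u)^{\lambda-i}\enspace.
\]
We have $P'<0$ on $(0,1)$, and balance gives $P'(u)=P'(1-u)$. Writing
$P(u)=P(1)+\int_u^1|P'|$, we obtain
\[
 \beta_t^0=\lambda\int_0^1|P'(u)|\,I(u)\,du,\qquad
 I(u)=\int_{A_u}(\norm\bxi^2-n)\,d\mathbb G
 =-\frac d{dr}\mathbb G(rA_u)\Big|_{r=1}\enspace.
\]
With $x=\Phi^{-1}(u)$, Eq.~\eqref{eq:borell} gives $I(u)\le I_0(u):=-x\Phi'(x)$.
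Since $I_0(1-u)=-I_0(u)$, we have $\int|P'|I_0=0$. Hence $\beta_t^0\le0$.

Let $\norm{\Z_t}\le z_0$. With probability at least $1/2$ we have
$\norm\bxi^2\le2n$, and then
$f(\X_t+\sigma_t\bxi)\le L\sigma_t^2(z_0+\sqrt{2n})^2/2$. By strong convexity,
$A_{1/2}$ lies in the centered ball of radius
$r_0=z_0+\sqrt{L/m}\,(z_0+\sqrt{2n})$. For $u<1/2$ we thus have
$I(u)\le r_0^2u$, while the Gaussian tail bound gives $I_0(u)\ge x^2u$. Therefore
$I(u)\le I_0(u)-u$ for $u\le u_0=\Phi(-\sqrt{r_0^2+1})$. Take
$\beta_*=\lambda\int_0^{u_0}|P'(u)|u\,du$.
\qed\end{proof}

\begin{theorem}\label{th:convex}
Let the weights be balanced. There is $\rho_0>0$, depending only on $n$, $m$, $L$
and the weights, such that for each $\rho\le\rho_0$ and both rules, almost surely
\[
 -CM_t\le\ln\norm{\X_t}\le-cM_t\qquad\text{for all large }t\enspace.
\]
In particular $\X_t$ converges almost surely to the optimum.
\end{theorem}
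\begin{proof}
The lower bound is in Theorem~\ref{th:necessary}. For the upper bound, consider
\[
 V_t=\ln\big(f(\X_t)+B\sigma_t^2\big),\qquad B=A/\rho\enspace,
\]
with $A$ chosen below. Until the last paragraph of the proof, constants do not
depend on small $\rho$, and $o(1)$ refers to $\rho\to0$, uniformly in the state.
Put $z=\norm{\Z_t}$, $F=f(\X_t)/\sigma_t^2\le Lz^2/2$,
$J=\Delta f(\X_t)/\sigma_t^2$, $x=2\Delta\ln\sigma_t$ and $h=B/(F+B)$. Then
\begin{align}
 \Delta V_t&=\ln(1-h+he^x)+\ln\Big(1+\frac J{F+Be^x}\Big)\nonumber\\
 &\le hx+\tfrac12h(1-h)x^2e^{|x|}+\frac{J+|J|(e^{|x|}-1)}{F+B}\enspace.
 \label{eq:V}
\end{align}

We bound the terms of \eqref{eq:V}. By Lemma~\ref{lem:walk}(ii),
$\E_t\sum_jW_j\,\bg_t\cdot\bd_j=-c_w+o(1)+O(\psi_t)$. Smoothness and
$mz\le\norm{\nabla f(\X_t)}/\sigma_t\le Lz$ then give constants $c_1,C_1>0$ with
\[
 \E_tJ\le-c_1z+C_1,\qquad \E_tJ^2\le C(1+z)^2\enspace.
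\]
From $|x|\le2\max_j|\ell_j|$ we get $\E_t(x^2e^{|x|})\le C\rho$ and
$\E_t(e^{|x|}-1)^2=o(1)$. Also
$(F+B)h(1-h)\le\sqrt{FB}\le Cz\sqrt{A/\rho}$.

Next, $\beta_t=\beta_t^0+o(1)$. Indeed, replacing $\norm{\bxi_j}^2$ by
$\norm{\bd_j}^2$ in \eqref{eq:response} changes $\beta_t$ by $o(1)$. The
integrand is then a function of $(\bd_j)_j$ dominated by
$\sum_j(\norm{\bd_j}^2+n)$. As $\tau\to0$, the law of $(\bd_j)_j$ tends to the
standard normal law in total variation, with bounded fourth moments.

For fixed $A$, Eqs.~\eqref{eq:response} and \eqref{eq:V} now give
\[
 (F+B)\,\E_t\Delta V_t\le-c_1z+C_1+2A\beta_t^0+o(1)(1+z)\enspace.
\]
Take $z_0=2(C_1+1)/c_1$ in Lemma~\ref{lem:sign}, and $A=(C_1+1)/\beta_*$. Both
for $z\le z_0$ and for $z>z_0$, the first three terms sum to at most
$-c_1z/2-1$. For small $\rho$ the right-hand side is at most $-c(1+z)$.

Fix such a $\rho$. Then $\E_t\Delta V_t\le-c\psi_t$. The function $\sqrt f$ is
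Lipschitz because $\norm{\nabla f}^2\le2Lf$, so Lemma~\ref{lem:moments} applies
to $\tilde R_t=e^{V_t/2}$. By (M), $V_t\le-c\Lambda_t$ eventually. Since
$V_t=2\ln R_t+O(1)$, Proposition~\ref{pr:clock} gives the result.
\qed\end{proof}

\section{Convergence Rate on Convex Quadratic Functions}\label{sec:quad}

When $f$ is a positive definite quadratic form, the ranking depends on the state
only through $\Z_t$. So $(\Z_t)$ is a Markov chain on $\R^n\setminus\{\bs0\}$
\cite{auger,ah}. In the neutral case, time averages only give the value zero found
in Theorem~\ref{th:necessary}. We use ratios of sums instead.

A set is \emph{small} if the transition probabilities from its points dominate a
common nonzero measure. If a small set is visited infinitely often, almost surely
from every starting point, then the chain is Harris recurrent. It then has an
invariant measure $\mm$, unique up to a factor and finite on small sets. For
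$\mm$-integrable $g_1,g_2$ with $\mm(g_2)\ne0$, almost surely
\begin{equation}\label{eq:ratio}
 \sum_{k<t}g_1(\Z_k)\Big/\sum_{k<t}g_2(\Z_k)\longrightarrow\mm(g_1)/\mm(g_2)
\end{equation}
from every starting point \cite[Chaps.~9--10 and Theorem~17.3.2]{mt}.

\begin{lemma}\label{lem:harris}
Let $f$ be quadratic and $\bar\zeta=0$. Then $(\Z_t)$ is Harris recurrent, and the
functions $(1+\ln(1+\norm\bz))^{-3}$ and $\ln^+(1/\norm\bz)$ are
$\mm$-integrable.
\end{lemma}
\begin{proof}
We first show that $\{\norm\bz\le K\}$ is small for every $K$. Take $\sigma_t=1$
and $\X_t=\bz$, and call the children $\bx_j$. For self-adaptation, $\Z_{t+1}$ is
a function of $(\nu_j,\bx_j)_j$ that does not involve $\bz$. The density of this
vector is bounded below by a positive function, uniformly in $\norm\bz\le K$,
which proves the claim.

For the length rule, choose a closed ball $O$ and a bounded nonempty open set $O'$
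of the space $\{(\bs o_j)_j:\sum_jw_j\bs o_j=\bs0\}$ such that $f(\bs y+\bs o_j)$
is strictly increasing in $j$ for $\bs y\in O$ and $(\bs o_j)_j\in O'$. The
children $\bx_j=\varepsilon(\bs y+\bs o_j)$ have this same ranking for all
$\varepsilon>0$. With $\varepsilon=\varepsilon_0e^{\eta(\norm\bz^2-n)}$ they give
\[
 \Z_{t+1}/\varepsilon_0=\bs y\exp\Big(2\eta\varepsilon\,\bz\cdot\bs y
 -\eta\varepsilon^2\sum_jw_j\norm{\bs y+\bs o_j}^2\Big)\enspace.
\]
For a small fixed $\varepsilon_0$, this function of $\bs y$ is $C^1$-close to the
identity, uniformly in $\norm\bz\le K$ and $(\bs o_j)_j$. Its image covers the
ball concentric with $O$ of half the radius, and its Jacobian is at most $2$. The
density of $(\bs y,(\bs o_j)_j)$ is uniformly bounded below on $O\times O'$. So
the law of $\Z_{t+1}$ dominates a multiple of Lebesgue measure on a fixed ball.

By Proposition~\ref{pr:clock} and \eqref{eq:tail}, the number of $k<t$ with
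$Y_k\le K_{1/2}$ is eventually at least $\Lambda_t/2\ge c\Lambda_t'$. This proves
Harris recurrence. By \eqref{eq:ratio}, it also bounds the integral of the first
function over any ball by a fixed constant, so this function is integrable. For
the second one, invariance and Lemma~\ref{lem:moments} give
$\mm(\ln^+(1/\norm\bz))\le C\mm(1/(1+\norm\bz))<\infty$.
\qed\end{proof}

Let $b_\sigma(\bz)$ and $b_Y(\bz)$ be the drifts of $\ln\sigma$ and $Y$ when
$\Z_t=\bz$.

\begin{theorem}\label{th:quad}
Let $f$ be a positive definite quadratic form and $\bar\zeta=0$, with any learning
rate. Then $\mm(b_Y)>0$, and from every starting point, almost surely,
\begin{equation}\label{eq:kappa}
 \frac{\ln\norm{\X_t}}{M_t}\longrightarrow-\kappa,\qquad\text{where}\quad
 1+\kappa=-\frac{\mm(b_\sigma)}{\mm(b_Y)}\enspace.
\end{equation}
Consequently $\ln\norm{\X_t}/\sqrt t$ converges in law to $-\kappa\varsigma|\NN|$.
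If $\kappa>0$, which holds under the assumptions of Theorem~\ref{th:convex}, then
$T_\varepsilon=\min\{t:\norm{\X_t}\le\varepsilon\}$ satisfies
\[
 T_\varepsilon/\ln^2(1/\varepsilon)\longrightarrow(\kappa\varsigma\NN)^{-2}
 \qquad\text{in law as }\varepsilon\to0\enspace.
\]
\end{theorem}
\begin{proof}
As $\bar\zeta=0$, the functions $b_\sigma$ and $b_Y$ are also the drifts of
$\ln\sigma-S$ and $D$. They are bounded by $C\psi$, where
$\psi(\bz)=1/(1+\norm\bz)$, and so they are integrable. By (M) and
\eqref{eq:ratio},
\[
 \frac{\ln\sigma_t-S_t}{\Lambda_t}\to\frac{\mm(b_\sigma)}{\mm(\psi)},\qquad
 \frac{D_t}{\Lambda_t}\to\frac{\mm(b_Y)}{\mm(\psi)}\enspace.
\]
Proposition~\ref{pr:clock} shows that the second limit is positive and, with
\eqref{eq:D}, gives \eqref{eq:kappa}.

By the theorem of Erd\H{o}s and Kac \cite{ek}, $M_t/\sqrt t$ converges in law to
$\varsigma|\NN|$. Equivalently, the first passage time of $S$ above $x$, divided
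by $x^2$, converges in law to $(\varsigma\NN)^{-2}$. Let $\kappa>0$ and
$\delta\in(0,1)$. By \eqref{eq:kappa}, almost surely for all small $\varepsilon$,
$T_\varepsilon$ lies between the passage times at the levels
$(1\mp\delta)\ln(1/\varepsilon)/\kappa$. Letting $\delta\to0$ gives the last
claim.
\qed\end{proof}

For the $(1,2)$-$\sigma$SA-ES, each child wins the linear ranking with probability
$1/2$ given $(\nu_1,\nu_2)$, so $\varsigma=\tau$. For the $(1,2)$-CSA-ES without
cumulation, the variance formula \cite[Theorem~3]{cah} gives
$\varsigma^2=1/(2d_\sigma^2n)$.

\section{Study of the Rate on the Sphere in Large Dimension}\label{sec:sphere}

Theorem~\ref{th:convex} does not say whether the usual learning rates are small
enough. We now take $f(\bx)=\norm\bx^2$ and $\rho=a/n$, with $a>0$ and the weights
fixed. Limits refer to $n\to\infty$, and constants do not depend on $n$ unless
stated otherwise. The state is described by $s=n\sigma_t/\norm{\X_t}$ or by
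$y=\ln s$. Let $v=a/\mu_w$ for self-adaptation and $v=2a^2/\mu_w$ for the length
rule.

The leading terms in \eqref{eq:local} below are the classical progress rate and
self-adaptation response, see Beyer \cite{beyer}. We need error bounds that
vanish as $s\to0$.

\begin{lemma}\label{lem:sphere}
We have $n\bar\zeta\to ae_w$. For every $K$, uniformly in $0<s\le K$,
\begin{equation}\label{eq:local}
 \begin{aligned}
 n\,\E_t\Delta\ln\norm{\X_t}&=-c_ws+s^2/(2\mu_w)+o(1)\,s\enspace,\\
 n(b_\sigma-\bar\zeta)&=-ac_ws+o(1)\,s^{3/4}\enspace,
 \end{aligned}
\end{equation}
$n\E_t(\Delta y)^2\to v$, and each moment of $\sqrt n\,\Delta y$ is bounded. For
all $s\ge1$ and large $n$,
\begin{equation}\label{eq:far}
 n|b_\sigma|\le C\min(s,\sqrt n),\qquad
 n\,\E_t\Delta\ln\norm{\X_t}\ge c\min(s^2,n)-C\enspace.
\end{equation}
\end{lemma}
\begin{proof}
Put $r_j=e^{\tau\nu_j}$ and $u_j=\bg_t\cdot\bxi_j$, and define $\chi_j$ by
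$\norm{\bxi_j}^2=u_j^2+n-1+\sqrt n\chi_j$. The variables $u_j,\nu_j,\chi_j$ are
independent and centered, each of their moments is bounded, and $\E\chi_j^2\to2$.
For random variables, $o(\cdot)$ and $O(\cdot)$ are meant in every $L^p$,
$p<\infty$. Eq.~\eqref{eq:response} also holds for the linear ranking, and gives
$n\bar\zeta=a\E\sum_jW_j^{\rm lin}(u_j^2-1)\to ae_w$.

\emph{The step-size.} Expanding $\norm{\X_t+\sigma_t\bd_j}^2$ shows that the
children are ranked by
\begin{equation}\label{eq:rank}
 r_j(u_j+x_j)+\frac{s\,r_j^2u_j^2}{2n},\qquad
 x_j=\frac s{2r_j}\Big(r_j^2\Big(1-\frac1n+\frac{\chi_j}{\sqrt n}\Big)-1\Big)
 \enspace.
\end{equation}
With $\hat x_j=\tau\sqrt n\,\nu_j+\chi_j/2$ and
$\hat\ell_j=\tau\sqrt n\,\nu_j+\eta n\chi_j$ we have
\[
 \sqrt n\,x_j/s=\hat x_j+o(1),\qquad \sqrt n\,\ell_j=\hat\ell_j+o(1),\qquad
 \E(\hat x_k\hat\ell_j)\to a1_{\{j=k\}}\enspace.
\]
Each difference $r_i(u_i+x_i)-r_j(u_j+x_j)$, $i\ne j$, has a uniformly bounded
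density. Splitting according to whether $\max_jr_j^2u_j^2\le(s/n)^{-1/8}$, we see
that dropping the term $sr_j^2u_j^2/(2n)$ changes the ranking with probability at
most $C(s/n)^{7/8}$. By H\"older's inequality, this changes $nb_\sigma$ by at most
$Cs^{3/4}n^{-1/4}$.

Drop this term and condition on $(\nu_j,\chi_j)_j$. The drift of $\ln\sigma$
becomes
\[
 \Psi(x)=\int_{\R^\lambda}\sum_jW_j(r_1u_1,\dots,r_\lambda u_\lambda)\,
 \ell_j(u_j-x_j)\prod_k\Phi'(u_k-x_k)\,du\enspace,
\]
where $W_j(\cdot)$ is the weight given by ranking its arguments, and $\ell_j$ is
viewed as a polynomial in $u_j$. We have $\E\Psi(0)=\bar\zeta$. The first and
second derivatives of $\sqrt n\,\Psi$ are bounded by
$C\sum_j(1+|\nu_j|+|\chi_j|)$. This gives $n|b_\sigma|\le Cs$ for $s\ge1$, and
$n|b_\sigma|\le C\sqrt n$ follows from $\ell_j=O(n^{-1/2})$. Since $r_j\to1$,
\[
 \sqrt n\,\partial_k\Psi(0)=\sum_j\hat\ell_j\,\E(u_kW_j(u))+o(1)\enspace.
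\]
As $\sum_j\E(u_jW_j(u))=-c_w$, Taylor's formula yields
$n\E(\Psi(x)-\Psi(0))=-ac_ws+o(1)s+O(s^2/\sqrt n)$. This proves the second line
of \eqref{eq:local}.

For $s\le K$, the ranking \eqref{eq:rank} agrees with that of the $u_j$ with
probability tending to one, uniformly. Hence
$\sqrt n\,\Delta\ln\sigma_t=\sum_jW_j(u)\hat\ell_j+o(1)$, whose second moment
tends to $v$.

\emph{The distance.} Let $U=\sum_jW_jr_ju_j$, and let $\bs P$ be the component of
$\sum_jW_j\bd_j$ orthogonal to $\bg_t$. The ratio
$q=\norm{\X_{t+1}}/\norm{\X_t}$ satisfies
\[
 q^2=(1+sU/n)^2+s^2\norm{\bs P}^2/n^2\enspace.
\]
Considering each of the $\lambda!$ rankings separately, we get $U=O(1)$ and
$\norm{\bs P}^2/n=1/\mu_w+O(n^{-1/2})$, uniformly in $s$. For a fixed assignment
of weights and given $(\nu_j)_j$, the variable $1+sU/n$ is normal with mean one.
Its density on $[-1/2,1/2]$ is then bounded by an absolute constant. So each
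moment of $\ln^+(1/q)$ is bounded uniformly in $s$ and $n$.

For $s\le K$ we have $q^2-1=O(s/n)$. The event $q<1/2$ thus has probability at
most $C_k(s/n)^k$ for every $k$. Outside it, $\ln q$ differs from $(q^2-1)/2$ by
at most $C(q^2-1)^2$. As $\E_tU\to-c_w$, this gives the first line of
\eqref{eq:local}. It also gives $\ln q=O(s/n)$, and with it the claims on
$\Delta y=\Delta\ln\sigma_t-\ln q$.

For general $s$, the inequalities $\norm{\bs P}^2\ge n/(2\mu_w)$ and
$4\mu_wU^2\le n/2$ hold outside an event of probability at most $Cn^{-4}$. When
they hold,
\[
 q^2\ge1+\frac{s^2}{4\mu_wn}-\frac{4\mu_wU^2}n,\quad\text{so}\quad
 \ln q^2\ge\ln\Big(1+\frac{s^2}{4\mu_wn}\Big)-\frac{8\mu_wU^2}n\enspace.
\]
The exceptional event contributes at least $-Cn^{-2}$ to $\E_t\ln q$. This
completes \eqref{eq:far}.
\qed\end{proof}

The limiting drift of $y$ and the associated invariant density are
\[
 b(y)=ae_w+(1-a)c_ws-\frac{s^2}{2\mu_w},\qquad
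 p(y)=s^{2ae_w/v}\exp\Big(\frac2v\Big((1-a)c_ws-\frac{s^2}{4\mu_w}\Big)\Big)\enspace.
\]
Primes now denote derivatives in $y$, so that $p'=2bp/v$. Let
$k(y)=(1+y^2)^{-3}$ if the weights are balanced, in which case
$\bar\zeta=e_w=0$. Let $k(y)=1$ otherwise.

\begin{lemma}\label{lem:generator}
There are $c_2,K_0>0$ such that the following holds for $K\ge K_0$. Let $h=G'$ be
smooth and bounded, equal to $\iota\in\{-1,1\}$ for $s\ge K$, with
$(|h'|+|h''|)/k$ bounded. Let $\Gamma$ be $n$ times the drift of
$\ln\sigma+G(y)$. Then, uniformly in $s\le2K$,
\[
 \Gamma=a(e_w-c_ws)+bh+\tfrac v2h'+o(1)\,k\enspace,
\]
and for large $n$ we have $\iota\Gamma\le-c_2K^2$ for all $s\ge2K$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:sphere} and Taylor's formula, whose
remainder is at most $Ck(y)|\Delta y|^3(1+|\Delta y|)^6$. Here we use that
$s^{3/4}/k$ is bounded for $s\le2K$.

For $s\ge2K$, the increment of $G$ differs from $\iota\Delta y$ by at most
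$C(\ln K-y-\Delta y)^+$. By \eqref{eq:update},
\[
 \ln K-y-\Delta y\le-\ln2+2K\max_j\norm{\bd_j}/n+\max_j|\ell_j|\enspace.
\]
The last two terms are $O(n^{-1/2})$ in every $L^p$, so the positive part has
expectation $o(1/n)$. Hence
$\iota\Gamma\le2n|b_\sigma|-n\E_t\Delta\ln\norm{\X_t}+o(1)$, and \eqref{eq:far}
gives the second claim.
\qed\end{proof}

We can now evaluate the constant of Theorem~\ref{th:quad}, which we denote by
$\kappa_n$ in dimension $n$.

\begin{theorem}\label{th:sphere}
Let the weights be balanced and $\gamma=\mu_wc_w$. Set $\Theta=8a\gamma^2$ for
self-adaptation and $\Theta=4\gamma^2$ for the length rule. Then
\begin{equation}\label{eq:limit}
 \kappa_n\longrightarrow\kappa_\infty=
 \int_0^\infty\exp\Big(\Big(\frac1a-1\Big)u-\frac{u^2}\Theta\Big)du-1\enspace.
\end{equation}
With $(\mu/\mu,2\mu)$ selection, $\mu\ge1$, we have $\kappa_\infty>0$ for all
$a>0$ under self-adaptation, and for $a<2\mu^2/\pi$ under the length rule.
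\end{theorem}
\begin{proof}
Let $\Upsilon(y)\in[0,1]$ be smooth, zero for $s\le K/2$ and one for $s\ge K$. For
$\iota=\pm1$ and $\varepsilon\in(0,1)$ define
\begin{equation}\label{eq:h}
 g=(1-\Upsilon)(ac_ws-\iota\varepsilon k)+\iota\Upsilon b,\qquad
 h(y)=-\frac2{v\,p(y)}\int_y^\infty gp\enspace.
\end{equation}
Then $bh+\frac v2h'=g$, and $h=\iota$ for $s\ge K$. As $y\to-\infty$, $h$ tends to
$-\theta$, where $\theta=\frac2v\int_\R gp$. The differential equation shows that
$(|h'|+|h''|)/k$ is bounded. Take $K\ge K_0$ so large that $b+ac_ws\le-1$ for
$s\ge K/2$. Then $\iota(g-ac_ws)\le-\varepsilon k$ everywhere. By
Lemma~\ref{lem:generator}, $\iota\Gamma\le0$ in every state when $n$ is large.

Fix such an $n$. We have $Y=\ln(1+ne^{-y})$, and $h+\theta=O(|y|^{-5})$ as
$y\to-\infty$. For a suitable primitive $G$ of $h$, the function $G-\theta Y$ is
therefore bounded by a multiple of $(1+Y)^{-3}+\ln^+(1/\norm\bz)$. It is
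$\mm$-integrable by Lemma~\ref{lem:harris}, so by invariance its drift has
integral zero. With \eqref{eq:kappa} this gives
\[
 \mm(\Gamma)/n=\mm(b_\sigma)+\theta\,\mm(b_Y)=(\theta-1-\kappa_n)\,\mm(b_Y)\enspace.
\]
Thus $1+\kappa_n\ge\theta$ for $\iota=1$, and $1+\kappa_n\le\theta$ for
$\iota=-1$. As $K\to\infty$ and $\varepsilon\to0$, both values of $\theta$ tend
to $(2ac_w/v)\int_0^\infty p(\ln s)\,ds$. The substitution $u=2ac_ws/v$ gives
\eqref{eq:limit}.

Jensen's inequality for the law $e^{-u}du$ gives
$1+\kappa_\infty\ge\exp(1/a-2/\Theta)$. So $\kappa_\infty>0$ if $\gamma>1/2$
under self-adaptation, and if $a<2\gamma^2$ under the length rule. For
$(\mu/\mu,2\mu)$ selection, $\gamma$ is the expected sum of the $\mu$ largest of
$2\mu$ standard normal variables. Grouping them in pairs gives
$\gamma\ge\mu\,\E\,\NN_{2:2}=\mu/\sqrt\pi>1/2$.
\qed\end{proof}

For $a=1/2$ both rules give
$\kappa_\infty=\gamma\sqrt\pi\,e^{\gamma^2}(1+\erf\gamma)-1$. In particular, for
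the $(1,2)$-$\sigma$SA-ES with $\tau=1/\sqrt{2n}$ and for the $(1,2)$-CSA-ES
without cumulation with $d_\sigma=1$,
\[
 \kappa_\infty=e^{1/\pi}\big(1+\erf(1/\sqrt\pi)\big)-1\approx1.165\enspace.
\]
With $\tau=1/\sqrt n$ the value is $\sqrt2-1$. The constant grows very fast with
$\gamma$, so with large populations the slowdown may be hard to observe in a run
of practical length.

For the length rule, \eqref{eq:limit} is strictly decreasing in $a$ and negative
for large $a$. There is thus a critical damping below which, in large dimension,
the distance to the optimum tends to infinity. Some restriction on the learning
rate in Theorem~\ref{th:convex} is therefore needed.

The same estimates show that a third child restores linear convergence. In large
dimension, this gives the sign that is obtained by simulation in \cite{auger}.

\begin{theorem}\label{th:three}
Consider the $(1,\lambda)$-$\sigma$SA-ES on the sphere, with $\lambda\ge3$ and
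$\tau^2=a/n$ for any $a>0$. Let $\langle\cdot\rangle$ be the mean under the law
proportional to $p(y)dy$. Then $\alpha=a(c_w\langle s\rangle-e_w)$ is positive.
For every $\varepsilon>0$ and all large $n$, almost surely
\[
 \limsup_{t\to\infty}\frac1t\ln\norm{\X_t}\le-\frac{\alpha-\varepsilon}n\enspace.
\]
\end{theorem}
\begin{proof}
Here $\mu_w=1$ and $v=a$. By \cite[Lemma~2]{cah}, $e_w>0$ for $\lambda\ge3$, so
$p$ is integrable. The Gaussian Poincar\'e inequality bounds the variance of
$\NN_{1:\lambda}$ by one, so $e_w\le c_w^2$. Also
$c_w\ge\E\,\NN_{3:3}=3/(2\sqrt\pi)$. Together these give $2e_w+1<4c_w^2$.

Write $p'/p=2e_w-s\phi(s)$, where $\phi(s)=2c_w+(s-2c_w)/a$ is increasing.
Integrating $p'$ and $(sp)'$ gives $\langle s\phi\rangle=2e_w$ and
$\langle s^2\phi\rangle=(2e_w+1)\langle s\rangle$. The first identity can be
rewritten as $\alpha=c_w\langle s\rangle-\langle s^2\rangle/2$. Under the law
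proportional to $sp$, the increasing functions $s$ and $\phi$ are positively
correlated, whence $2e_w\langle s^2\rangle\le(2e_w+1)\langle s\rangle^2$. If
$\alpha\le0$, then $\langle s\rangle\le e_w/c_w$, and so
\[
 \alpha\ge\langle s\rangle\big(c_w-(2e_w+1)/(4c_w)\big)>0\enspace,
\]
a contradiction. Hence $\alpha>0$.

Define $h$ as in \eqref{eq:h}, now with
$g=(1-\Upsilon)(ac_ws-ae_w-\alpha_K)+\Upsilon b$ and with $\alpha_K$ chosen so that
$\int_\R gp=0$. Then $\alpha_K\to\alpha$ as $K\to\infty$, and $h=1$ for $s\ge K$.
For large $K$,
\[
 h(y)=\frac2{v\,p(y)}\int_{-\infty}^ygp\longrightarrow
 -1-\frac{\alpha_K}{ae_w}<-1\qquad(y\to-\infty)\enspace.
\]
So $h$ is bounded, and the differential equation shows that $h'$ and $h''$ are
bounded too. For large fixed $K$ and all large $n$, Lemma~\ref{lem:generator}
gives $\Gamma\le-(\alpha-\varepsilon)$ in every state.

Fix such an $n$. We have $|y+Y-\ln n|\le\ln2+\ln^+(1/\norm\bz)$. By
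Lemma~\ref{lem:moments}, the increments of $\ln\sigma+G(y)$ are therefore bounded
in $L^2$, and its martingale part is almost surely $o(t)$. Finally, $G(y)+y$ is
bounded below. Hence $\ln\norm{\X_t}=\ln\sigma_t-y+\ln n$ exceeds
$\ln\sigma_t+G(y)$ by at most a constant.
\qed\end{proof}

\section{Summary}\label{sec:summary}

For self-adaptation and for the length rule on smooth strongly convex functions,
an expected increase of $\ln\sigma$ on linear functions is necessary for linear
convergence. An expected decrease leads almost surely to premature convergence
(Theorem~\ref{th:necessary}). Strategies with balanced weights lie between these
two cases. With a small learning rate they converge, and $-\ln\norm{\X_t}$ has the
order of the running maximum of the random walk that $\ln\sigma_t$ performs on
linear functions (Theorem~\ref{th:convex}).

On quadratic functions the ratio of these two quantities converges almost surely.
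A convergent neutral strategy thus needs of the order of $\ln^2(1/\varepsilon)$
iterations to reach precision $\varepsilon$, with a limit law of infinite mean
(Theorem~\ref{th:quad}). On the sphere in large dimension, with $\tau$
proportional to $1/\sqrt n$, the $(1,\lambda)$-$\sigma$SA-ES converges for every
$\lambda\ge2$, and it converges linearly if and only if $\lambda\ge3$
(Theorems~\ref{th:sphere} and~\ref{th:three}).

We have not made the thresholds on the learning rate and on the dimension
explicit. For the usual learning rates, the sign of $\kappa$ in small dimension
and on quadratic functions other than the sphere is not determined here.

\end{document}
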